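\documentclass[amsmath,amssymb,aps,floatfix]{revtex4-2}

\usepackage{amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\bt}{\bm\theta}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Gaussian Universality for Perceptrons with Random Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gerace, Krzakala, Loureiro, Stephan and Zdeborov\'a showed that a perceptron fitted to random labels has the same asymptotic training loss on a homogeneous Gaussian mixture as on one centered Gaussian. Their proof compares the exact solutions of the two models. We give a proof that solves neither. Cut the weight space into two half-spaces. The minima of the risk on the two sides have the same law and concentrate, so by convexity the separating hyperplane contains a near-minimizer. The weights can therefore be taken orthogonal to all cluster means, and for such weights the two models coincide. Under the usual boundedness conditions and with positive regularization, the only probabilistic tool is the Efron--Stein inequality. An elementary a priori bound extends the result to means of any size and to zero regularization.
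\end{abstract}

\maketitle

\section{Introduction}

Fitting random labels with a linear classifier is one of the oldest problems in the theory of learning. Wendel and Cover found when a perfect fit exists \cite{wendel,cover}, and their answer barely depends on the law of the inputs. Finer quantities, such as the smallest achievable loss, have mostly been computed for simple input laws, following Gardner and Derrida \cite{gardner}. It is natural to ask how much of such a computation survives when the data are clustered.

Gerace, Krzakala, Loureiro, Stephan and Zdeborov\'a \cite{gerace} gave an answer in the limit where the number of samples $n$ and the dimension $p$ grow proportionally. Their main result \cite[Theorem~3]{gerace} says that, for a symmetric convex loss, a mixture of Gaussians with common covariance $\bS$ has the same limiting training loss as $\cN(\bm 0,\bS)$. They start from the saddle-point equations for Gaussian mixtures, check that these have a solution with zero overlap on every cluster mean, and conclude by uniqueness. The check is short, but the equations are a substantial theorem of Loureiro et al.\ \cite{loureiro}. That theorem is proved by approximate message passing, and it takes existence and uniqueness of the solution as a hypothesis.

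Can the two losses be compared without computing them? We show that they can, for a geometric reason: \emph{with random labels, a fixed homogeneous linear constraint on the weights costs almost nothing.}

\subsection*{Summary of main results}

\begin{itemize}
\item[a)] For any input law, and any symmetric convex set of weights on which the loss has bounded second moment, imposing $K$ homogeneous linear constraints raises the minimal risk by $O(K/\sqrt n)$ on average (Lemma~\ref{lem:plane}).
\item[b)] Taking the cluster means as the constraints gives the universality theorem of \cite{gerace}, together with independence from the means for unequal covariances (Theorem~\ref{thm:main}). No bound on the means and no smoothness of the loss is required. With positive regularization, the two minimizers are also close to each other.
\item[c)] The two companion results of \cite{gerace} at vanishing regularization have direct proofs as well (Theorems~\ref{thm:cov} and~\ref{thm:ridge}).
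\end{itemize}

For positive regularization and bounded means and covariances, the whole proof is in Section~\ref{sec:means}. The appendix serves only to remove these restrictions.

\subsection*{Further related work}

\paragraph*{Exact asymptotics ---}
Pesce et al.\ \cite{pesce} extended the fixed-point argument of \cite{gerace} to labels produced by a teacher uncorrelated with the means. Asymptotic characterizations for mixtures and related data can now also be reached by Gaussian min-max theorems \cite{akhtiamov,ghane}, by leave-one-out expansions \cite{mai}, or by a Hamilton--Jacobi interpolation \cite{zhang}. These works give much more information than we do. To obtain universality from them, one must first establish the characterization and then analyze it. We know of no earlier proof that avoids these two steps.

\paragraph*{Gaussian universality ---}
Montanari and Saeed \cite{montanari} and Dandi et al.\ \cite{dandi} use interpolation to replace non-Gaussian data by Gaussians, or Gaussian mixtures, with matching moments. That reduction keeps the cluster means, so it is a different step from the one studied here.

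\paragraph*{Sources of the argument ---}
The role of the sign symmetry was identified in \cite{gerace}, at the level of the saddle-point equations. The relation we use between minima over two half-spaces is a form of the classical valuation property of support functions \cite{schneider}. Applying the Efron--Stein inequality to a minimal empirical risk is standard \cite{blm}. Our contribution is to combine these facts as in Lemma~\ref{lem:plane}. The appendix uses the textbook Rademacher bound for linear predictors \cite{ssbd} and the sign-flipping method from the theory of random linear programs \cite{adler}.

\section{Setting, notation, and assumptions}

The samples $(\bm x_i,y_i)\in\dR^p\times\{-1,+1\}$, $i\le n$, are i.i.d., and each label is a fair sign independent of its input. For $\lambda\ge0$ and $T\subset\dR^p$, let
\begin{equation}
\hR(\bt)=\frac1n\sum_{i=1}^n\ell(\bt^\top\bm x_i,y_i)+\frac\lambda2\|\bt\|^2,
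\qquad \hR^*(T)=\inf_{\bt\in T}\hR(\bt),\qquad \hR^*=\hR^*(\dR^p).
\end{equation}
If $\lambda>0$, the minimizer is denoted by $\hat\bt$, and the \emph{training loss} is $\hE=\hR^*-\frac\lambda2\|\hat\bt\|^2$. If $\lambda=0$, we set $\hE=\hR^*$.

As in \cite{gerace}, the loss is convex in its first argument and symmetric: $\ell(t,y)=\ell(-t,-y)$. Equivalently, $\ell(t,y)=\phi(yt)$ with $\phi$ convex. We discard constant losses, and our regularity condition is
\begin{equation}\label{eq:growth}
0\le\phi(t)\le Ce^{C|t|}.
\end{equation}
This allows the square, hinge, logistic and exponential losses. Either $\phi$ tends to $+\infty$ at both ends, and we call it \emph{coercive}, or it is \emph{monotone}. The \emph{capacity} is $\alpha_\ell=1$ in the first case and $\alpha_\ell=2$ in the second.

There are two data models.
\begin{itemize}
\item In the \textbf{Gaussian mixture model} (GMM), $\bm x_i=\bm\mu_{c_i}+\bm z_i$. The cluster $c_i\in\{1,\dots,K\}$ equals $c$ with probability $\rho_c>0$, and given $c_i=c$ we have $\bm z_i\sim\cN(\bm 0,\bS_c)$. We write $\bm M$ and $\bS^\otimes$ for the lists of means and covariances.
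\item In the \textbf{Gaussian covariate model} (GCM), $\bm x_i\sim\cN(\bm 0,\bS)$.
\end{itemize}
We let $n,p\to\infty$ with $n/p\to\alpha>0$, keeping $K$, $\bm\rho$, $\ell$ and $\lambda$ fixed. The means are arbitrary. On the covariances we assume
\begin{equation}\tag{H}\label{H}
\begin{cases}
\tr\bS_c=O(p)\ \text{ for all }c, &\text{if }\lambda>0,\\
\bS_c\succeq\bm S\ \text{ and }\ \tr(\bm S^{-1}\bS_c)=O(p)\ \text{ for all $c$ and some }\bm S\succ0, &\text{if }\lambda=0.
\end{cases}
\end{equation}
For a homogeneous mixture, where $\bS_c=\bS$ for all $c$, the second line just says that $\bS$ is invertible. For comparison, \cite{gerace} assumes $\|\bm\mu_c\|=O(1)$ and $\tr\bS_c=O(p)$ and leaves further regularity conditions implicit. The theorem of \cite{loureiro} on which it relies requires positive definite covariances of bounded spectral norm, and concerns observables of polynomial growth.

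The \emph{asymptotic losses} $\cE^{\rm gmm}_\ell(\bm\rho,\bm M,\bS^\otimes)$ and $\cE^{\rm gcm}_\ell(\bm 0,\bS)$ are the constants, when they exist, to which $\hE$ converges in probability along every sequence with $n/p\to\alpha$. We never use a formula for them.

Finally, we recall the Efron--Stein inequality \cite[Theorem~3.1]{blm}. Let $Z$ and $Z^{(1)},\dots,Z^{(n)}$ be square-integrable functions of $n$ independent variables, where $Z^{(i)}$ does not depend on the $i$th variable. Then
\begin{equation}\label{eq:ES}
\Var Z\le\sum_{i=1}^n\dE\big(Z-Z^{(i)}\big)^2 .
\end{equation}

\section{The main results: from one hyperplane to a single Gaussian}

\subsection{Removing the means with random labels}\label{sec:means}

The key lemma holds for inputs of any law.

\begin{lemma}[Hyperplane lemma for random labels]\label{lem:plane}
Let $T=-T$ be a deterministic nonempty convex set such that $\dE\,\ell(\bt^\top\bm x_1,y_1)^2\le B^2$ for all $\bt\in T$. Then, for every deterministic subspace $V$ of codimension at most $K$,
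\[
\dE\big[\hR^*(T\cap V)-\hR^*(T)\big]\le\frac{2KB}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
The intersection of $T$ with a subspace satisfies the same hypotheses, so it is enough to treat $K=1$ and $V=\bm w^\perp$. Let
\[
T_\pm=\{\bt\in T:\pm\bm w^\top\bt\ge0\},\qquad Z_\pm=\hR^*(T_\pm)\in[0,\phi(0)].
\]

\emph{Convexity.} Clearly $\hR^*(T)=\min(Z_+,Z_-)$. Every segment from $T_+$ to $T_-$ meets $T\cap V$, and $\hR$ is convex, so $\hR^*(T\cap V)\le\max(Z_+,Z_-)$. The constraint therefore costs at most $|Z_+-Z_-|$.

\emph{Symmetry.} Flipping all labels turns $\hR(\bt)$ into $\hR(-\bt)$, and hence exchanges $Z_+$ and $Z_-$. These variables thus have the same law, and $\dE|Z_+-Z_-|\le2\sqrt{\Var Z_+}$.

\emph{Concentration.} Define $Z^{(i)}$ like $Z_+$, with the $i$th term of the sum deleted. Condition on the other samples, and choose $\bt\in T_+$ attaining $Z^{(i)}$ up to $\eps$. Then
\[
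0\le Z_+-Z^{(i)}\le\eps+\tfrac1n\,\ell(\bt^\top\bm x_i,y_i).
\]
Since $\bt$ does not depend on the $i$th sample and $\eps$ is arbitrary, $\dE(Z_+-Z^{(i)})^2\le B^2/n^2$. By \eqref{eq:ES}, $\Var Z_+\le B^2/n$.
\end{proof}

For a Gaussian mixture, we apply the lemma to the symmetric convex sets
\[
T_r=\{\bt:N(\bt)\le r\},\qquad N(\bt)=\max_c\,\max\big(|\bm\mu_c^\top\bt|,\ \|\bS_c^{1/2}\bt\|\big).
\]
By \eqref{eq:growth}, its hypothesis holds on $T_r$ with $B_r^2=C^2\,\dE e^{2Cr(1+|g|)}$, where $g\sim\cN(0,1)$. The minimization only involves the set $L=\{\bt:\hR(\bt)\le\hR(\bm 0)\}$, so we need $L$ to lie in some $T_r$.

\begin{lemma}[A priori bound]\label{lem:bound}
Assume \eqref{H}, and that $\lambda>0$ or $\alpha>\alpha_\ell$. Then $\lim_{r\to\infty}\limsup_{n\to\infty}\dP(L\not\subset T_r)=0$.
\end{lemma}

If $\lambda>0$ and the norms $\|\bm\mu_c\|$ and $\|\bS_c\|_{\rm op}$ are bounded, this is immediate: every $\bt\in L$ has $\|\bt\|^2\le2\phi(0)/\lambda$, so $L\subset T_r$ for a fixed $r$. The general case is proved in Appendix~\ref{app}.

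We mark with a subscript $0$ the quantities computed from the centered data $(\bm z_i,y_i)$.

\begin{theorem}[Gaussian universality for random labels]\label{thm:main}
Assume \eqref{H}, and let the means be arbitrary.
\begin{itemize}
\item[(i)] If $(\lambda,\alpha)\ne(0,\alpha_\ell)$, then $\hR^*-\hR_0^*\to0$ and $\hE-\hE_0\to0$ in probability. If $\lambda>0$, then also $\|\hat\bt-\hat\bt_0\|\to0$ in probability.
\item[(ii)] For all $\lambda\ge0$ and $\alpha>0$, whenever the asymptotic losses exist,
\[
\cE^{\rm gmm}_\ell(\bm\rho,\bm M,\bS^\otimes)=\cE^{\rm gmm}_\ell(\bm\rho,\bm 0,\bS^\otimes).
\]
In particular, if $\bS_c=\bS$ for all $c$, then
\[
\cE^{\rm gmm}_\ell(\bm\rho,\bm M,\bS^\otimes)=\cE^{\rm gcm}_\ell(\bm 0,\bS).
\]
\end{itemize}
\end{theorem}

The two identities in (ii) are those of Lemma~1 and Theorem~3 of \cite{gerace}. Where (i) applies, it also shows that the existence of either limit implies that of the other.

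\begin{proof}
Suppose that $\lambda>0$ or $\alpha>\alpha_\ell$. The remaining case is classical, and is recalled in Section~\ref{sec:zero}. Let $V=\{\bm\mu_1,\dots,\bm\mu_K\}^\perp$. On the event $L\subset T_r$,
\[
\hR^*(T_r)=\hR^*\le\hR^*(V)\le\hR^*(T_r\cap V).
\]
Lemma~\ref{lem:plane} and Markov's inequality give
\[
\dP\big(\hR^*(V)-\hR^*>\eps\big)\le\dP(L\not\subset T_r)+\frac{2KB_r}{\eps\sqrt n}.
\]
By Lemma~\ref{lem:bound}, $\hR^*(V)-\hR^*\to0$ in probability. Only the codimension of $V$ was used, so for the centered mixture and the same $V$ we also have $\hR_0^*(V)-\hR_0^*\to0$. But $\bt^\top\bm x_i=\bt^\top\bm z_i$ for $\bt\in V$, so $\hR$ and $\hR_0$ are \emph{the same function} on $V$. Hence $\hR^*-\hR_0^*\to0$.

If $\lambda>0$, let $\hat\bt_V$ be the minimizer of this function on $V$. Strong convexity gives $\frac\lambda2\|\hat\bt_V-\hat\bt\|^2\le\hR^*(V)-\hR^*$, and likewise for $\hat\bt_0$. Thus $\|\hat\bt-\hat\bt_0\|\to0$. Both vectors have squared norm at most $2\phi(0)/\lambda$, so the difference of their penalties tends to zero, and $\hE-\hE_0\to0$.

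This proves (i) and the first identity in (ii). For the second, note that $\bm z_i\sim\cN(\bm 0,\bS)$ when all covariances equal $\bS$.
\end{proof}

\subsection{Generic loss without regularization}\label{sec:zero}

It remains to prove Theorem~\ref{thm:main} for $\lambda=0$ and $\alpha\le\alpha_\ell$. We use the theorem of Wendel and Cover \cite{wendel,cover}: if $\bm a_1,\dots,\bm a_m\in\dR^p$ are i.i.d.\ with an even density, then
\begin{equation}\label{eq:wendel}
\dP\big(\exists\,\bt:\ \bm a_i^\top\bt>0\text{ for all }i\le m\big)=\dP\big(\mathrm{Bin}(m-1,\tfrac12)\le p-1\big).
\end{equation}
By general position, the probability is the same if one asks for $\bt\neq\bm 0$ with all $\bm a_i^\top\bt\ge0$. We apply this to $\bm a_i=y_i\bm x_i$.

If $\phi$ is monotone and a separating $\bt$ exists, its multiples show that $\hR^*=\inf\phi$. By \eqref{eq:wendel}, separation has probability tending to one when $\alpha<2$, and probability $1/2$ when $n=2p$. If $\phi$ is coercive and $n\le p$, the $\bm a_i$ are almost surely linearly independent, and again $\hR^*=\inf\phi$. The same statements hold for the centered data. This proves the theorem for $\alpha<\alpha_\ell$. At $\alpha=\alpha_\ell$, the sequence $n=\alpha_\ell p$ shows that the asymptotic loss of either model can only be $\inf\phi$, which gives (ii). \hfill\qedsymbol

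\medskip
Without regularization, the common covariance can be removed too, as in \cite[Theorem~4]{gerace}.

\begin{theorem}[Independence from the covariance]\label{thm:cov}
If $\lambda=0$ and $\bS_c=\bS\succ0$ for all $c$, then $\cE^{\rm gmm}_\ell(\bm\rho,\bm M,\bS^\otimes)=\cE^{\rm gcm}_\ell(\bm 0,\bm I)$ whenever these limits exist.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main}. Then, as in \cite{gerace}, substitute $\bt\mapsto\bS^{-1/2}\bt$, which leaves the unpenalized infimum unchanged.
\end{proof}

\subsection{Square loss with vanishing regularization}

For the square loss, homogeneity is unnecessary \cite[Theorem~5]{gerace}. This follows from the usual count of residual degrees of freedom.

\begin{theorem}[Strong universality for the square loss]\label{thm:ridge}
Let $\ell(t,y)=\frac12(t-y)^2$, with arbitrary means and arbitrary $\bS_c\succ0$. If $\lambda=0$, then $\hE\to\frac12(1-1/\alpha)_+$ in probability. If $\bS_c\succeq\kappa\bm I$ for a fixed $\kappa$, and $0<\lambda<\kappa$, then
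\[
\limsup_{n\to\infty}\ \dE\,\Big|\hE-\tfrac12\big(1-\tfrac1\alpha\big)_+\Big|\le\sqrt{\lambda/\kappa}.
\]
\end{theorem}

The second statement covers the limit $\lambda\to0^+$ taken after $n\to\infty$. Some lower bound on the covariances is needed for that order of limits: with zero means and $\bS_c=\bm I/p$, the loss tends to $1/2$ for every $\lambda>0$.

\begin{proof}
Let $\bm X$ have rows $\bm x_i^\top$. The residual vector is $\bm Q\bm y$, where $\bm Q=(\bm I+\bm X\bm X^\top/(n\lambda))^{-1}$ if $\lambda>0$, and $\bm Q$ is the orthogonal projection onto $\ker\bm X^\top$ if $\lambda=0$. Given $\bm X$, the loss $\hE=\bm y^\top\bm Q^2\bm y/(2n)$ has mean $\tr\bm Q^2/(2n)$ and variance at most $2\tr\bm Q^4/(2n)^2\le1/(2n)$. For $\lambda=0$ we have $\tr\bm Q^2=(n-p)_+$ almost surely, which proves the first claim.

For $\lambda>0$, put $\eps=\sqrt{\lambda/\kappa}$, and let $\bm G$ be the Gram matrix of the first $m=\lfloor(1-\eps)\min(n,p)\rfloor$ inputs. By eigenvalue interlacing,
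\[
(n-p)_+\le\tr\bm Q^2\le\tr\bm Q\le n-m+n\lambda\tr\bm G^{-1}.
\]
We have $\tr\bm G^{-1}=\sum_{i\le m}d_i^{-2}$, where $d_i$ is the distance from $\bm x_i$ to the span of the other $m-1$ inputs \cite[Lemma~A.4]{taovu}. Write $\bm x_i$ as an $\cN(\bm 0,\kappa\bm I)$ vector plus an independent remainder. Given the remainder and the other inputs, $d_i^2/\kappa$ is a noncentral $\chi^2$ variable with $p-m+1$ degrees of freedom. It stochastically dominates the central one, so for large $n$,
\[
\dE\tr\bm G^{-1}\le\frac{m}{\kappa(p-m-1)}\le\frac1{\kappa\eps}.
\]
Hence $\frac1n\dE[\tr\bm Q^2-(n-p)_+]\le\eps+\frac1n+\frac{\lambda}{\kappa\eps}=2\eps+\frac1n$, and the second claim follows.
\end{proof}

\section{Remarks on the assumptions}

\paragraph{A rate ---}
For $\lambda>0$ and bounded $\|\bm\mu_c\|$ and $\|\bS_c\|_{\rm op}$, one fixed $r$ works for both models. The proof then gives $\dE|\hR^*-\hR_0^*|\le4KB_r/\sqrt n$ for every $n$ and $p$.

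\paragraph{Constraint sets ---}
The appendix of \cite{gerace} restricts the weights to a compact set $\mathcal S_p$. The argument of Section~\ref{sec:means} applies to a centered ball, or to any closed convex $\mathcal S_p=-\mathcal S_p$, after replacing $T_r$ by $T_r\cap\mathcal S_p$.

\paragraph{Losses unbounded below ---}
In the setting of the first remark, Theorem~\ref{thm:main} also holds without the condition $\phi\ge0$. Convexity gives $\phi(t)\ge\phi(0)+bt$ for some $b$. Every $\bt\in L$ then has norm at most $\frac{2|b|}{\lambda}\|\frac1n\sum_iy_i\bm x_i\|$, which is bounded in probability, so we may use balls in place of the $T_r$. In Lemma~\ref{lem:plane}, use the form $\Var Z_+\le\sum_i\dE(Z_i'-Z_+)_+^2$ of \cite[Theorem~3.1]{blm}, where $Z_i'$ is computed with a fresh $i$th sample $(\bm x_i',y_i')$. If $\bt$ attains $Z_+$, then
\[
n(Z_i'-Z_+)\le\ell(\bt^\top\bm x_i',y_i')+|\phi(0)|+|b|\,|\bt^\top\bm x_i|.
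\]
Since $\dE\|\bm X\|_{\rm op}^2=O(n)$, the variance is again $O(1/n)$. The rest of the proof is unchanged.

\section{Conclusion}

With random labels, neither side of a fixed hyperplane is preferred, and a convex risk is then nearly minimized on the hyperplane itself. The cluster means affect the risk through only $K$ linear forms in the weights, so they drop out of the limit. Evaluating the common limit still requires the exact asymptotics of the single Gaussian model, but those of the mixture are no longer needed. Convexity is essential to the first step of Lemma~\ref{lem:plane}, so our argument does not address the conjecture of \cite{gerace} on non-convex losses.

\appendix

\section{Proof of the a priori bound}\label{app}

We prove Lemma~\ref{lem:bound} in general. The vectors $\bm a_i=y_i\bm x_i$ are i.i.d.\ and symmetric. If $\phi$ is monotone, we may assume that it is non-increasing, by replacing $\bt$ with $-\bt$. Set $\psi(t)=|t|$ in the coercive case and $\psi(t)=\max(-t,0)$ in the monotone case. By convexity, $\phi\ge b_1\psi-b_2$ for some $b_1,b_2>0$. So, for a constant $D>0$,
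\[
L\subset L':=\Big\{\bt:\ \frac1n\sum_{i=1}^n\psi(\bm a_i^\top\bt)\le D\Big\}.
\]
If $\lambda=0$, the substitution $\bm x\mapsto\bm S^{-1/2}\bm x$, $\bt\mapsto\bm S^{1/2}\bt$ preserves $\hR$ and $N$. We may therefore assume that $\tr\bS_c=O(p)$ in all cases, and that $\bS_c\succeq\bm I$ when $\lambda=0$.

Let $\cB_s$ be the centered Euclidean ball of radius $s$. We first show that, for each fixed $s$, the supremum of $N$ over $L'\cap\cB_s$ is bounded in probability. This settles $\lambda>0$, where $L$ lies in a fixed ball. We then show that, for $\lambda=0$ and $\alpha>\alpha_\ell$, the set $L'$ lies in a fixed ball with probability tending to one.

\subsection{From bounded weights to bounded predictions}

For a $1$-Lipschitz $\psi$ and a bounded set $U$, symmetrization and contraction \cite[Lemmas~26.2 and~26.9]{ssbd} give
\[
\dE\Delta\le2\,\dE\sup_{\bt\in U}\frac1n\sum_i\epsilon_i\bm a_i^\top\bt,
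\qquad\text{where}\quad
\Delta=\sup_{\bt\in U}\Big[\dE\psi(\bm a_1^\top\bt)-\frac1n\sum_i\psi(\bm a_i^\top\bt)\Big]
\]
and the $\epsilon_i$ are independent fair signs. Take $U=\cB_s\cap T_r$. Then $\Delta\ge0$, since $\bm 0\in U$. Splitting $\bm x_i=\bm z_i+\bm\mu_{c_i}$ and using Cauchy--Schwarz,
\[
\dE\Delta\le2s\sqrt{\max_c\tr\bS_c/n}+2Kr/\sqrt n .
\]
Also, $\dE|u+\sigma g|\ge\max(|u|,\sigma\sqrt{2/\pi})$ for $g\sim\cN(0,1)$, so
\[
\dE\psi(\bm a_1^\top\bt)\ge\tfrac12\,\dE|\bm x_1^\top\bt|\ge\beta N(\bt),\qquad \beta=\tfrac13\min_c\rho_c .
\]
If $L'\cap\cB_s$ contains a point with $N>r$, scaling it down gives a point of $L'\cap U$ with $N=r$. This forces $\Delta\ge\beta r-D$. By Markov's inequality, for $r>D/\beta$,
\[
\limsup_{n\to\infty}\dP(L'\cap\cB_s\not\subset T_r)\le\frac{C's}{\beta r-D},
\]
with $C'$ independent of $r$. The right side tends to zero as $r\to\infty$.

\subsection{Bounded weights above capacity}

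Let $\bS_c\succeq\bm I$, and fix $\alpha'\in(\alpha_\ell,\alpha)$. For $\alpha'p\le m\le n$, consider the polyhedron
\[
\cP=\{\bt:\ \psi(\bm a_i^\top\bt)\le1\text{ for all }i\le m\}.
\]
We claim that there are $s,\gamma>0$ such that, for large $n$ and all such $m$,
\begin{equation}\label{eq:claim}
\dP(\cP\not\subset\cB_s)\le2e^{-2\gamma n}.
\end{equation}

To see that this suffices, choose $\eps>0$ so small that $m=\lceil(1-\eps)n\rceil$ satisfies $m\ge\alpha'p$ and $\binom nm\le e^{\gamma n}$ for large $n$. Each $\bt\in L'$ has $\psi(\bm a_i^\top\bt)\le D/\eps$ for at least $m$ indices. A union bound over the sets of $m$ indices gives $L'\subset\cB_{sD/\eps}$ with probability at least $1-2e^{-\gamma n}$.

We now prove \eqref{eq:claim}. The polyhedron is unbounded only if some $\bt\ne\bm 0$ has $\psi(\bm a_i^\top\bt)=0$ for all $i\le m$. In the coercive case this has probability zero. In the monotone case, by \eqref{eq:wendel} and Hoeffding's inequality, its probability is at most
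\begin{equation}\label{eq:hoeffding}
\dP\big(\mathrm{Bin}(m,\tfrac12)\le p\big)\le e^{-(\alpha'-2)^2p^2/(2n)}.
\end{equation}

Let $s=1/(\delta\eta)$, with $\delta,\eta\in(0,\frac12)$ to be chosen, and let $A$ be the event that $\cP$ is bounded but not contained in $\cB_s$. Draw an independent uniform unit vector $\bm\xi$, and put $q=\dP(\xi_1\ge\delta)$. Given data in $A$, with probability at least $q$ the maximum of $\bm\xi^\top\bt$ over $\cP$ is at least $\delta s$. It is then attained at a point $\bm v$ with $\|\bm v\|\ge1/\eta$.

The constraints defining $\cP$ have the form $\sigma\bm a_i^\top\bt\le1$, with $\sigma=\pm1$ in the coercive case and $\sigma=-1$ in the monotone case. By optimality of $\bm v$ and Carath\'eodory's theorem, $\bm\xi$ is a positive combination of linearly independent active normals $\sigma_i\bm a_i$, $i\in I$. Almost surely $|I|=p$, because $\bm\xi$ is not in the span of fewer than $p$ of the $\bm a_i$.

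Fix a set $I$ of $p$ indices. The $\sigma_i$ must be the signs of the coordinates of $\bm\xi$ in the basis $(\bm a_i)_{i\in I}$, and $\bm v$ must be the solution $\bm v_I$ of $\sigma_i\bm a_i^\top\bm v_I=1$, $i\in I$. Flipping $\bm a_i$ flips only the $i$th of these signs, so they all equal $-1$ with probability $2^{-p}$.

Now condition on $\bm\xi$ and $(\bm a_i)_{i\in I}$, and suppose that $\|\bm v_I\|\ge1/\eta$. The $m-p$ variables $\bm a_j^\top\bm v_I$, $j\notin I$, are independent symmetric mixtures of Gaussians of variance at least $\eta^{-2}$. Each lies in $[-1,1]$ with probability at most $\eta$, and in $[-1,\infty)$ with probability at most $(1+\eta)/2$. Requiring $\bm v_I\in\cP$ and summing over $I$, we obtain
\[
q\,\dP(A)\le
\begin{cases}
\binom mp\eta^{m-p}\le2^n\eta^{(\alpha'-1)p} &\text{(coercive)},\\[4pt]
\binom mp2^{-p}\big(\frac{1+\eta}2\big)^{m-p}\le(1+\eta)^n\,e^{-(\alpha'-2)^2p^2/(2n)} &\text{(monotone)},
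\end{cases}
\]
where the last step bounds $\binom mp2^{-m}$ by \eqref{eq:hoeffding}.

Choose $\eta$ and $\gamma$ so small that, for large $n$, both this bound and the probability that $\cP$ is unbounded are at most $e^{-3\gamma n}$. For $p\ge3$, the density of $\xi_1$ is at least $\frac12(1-t^2)^{p/2}$ on $[-1,1]$, so $q\ge\frac\delta2(1-4\delta^2)^{p/2}$. Choose $\delta$ so small that $q\ge e^{-\gamma n}$ for large $n$. Then $\dP(A)\le e^{-2\gamma n}$. This proves \eqref{eq:claim}, and with it Lemma~\ref{lem:bound}. \hfill\qedsymbol

\end{document}
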